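# NONLINEAR 0–1 PROGRAMMING: SQUARE-ROOT AND CUBE-ROOT BOUNDS ON THE SIZE OF LINEARIZATIONS

Claude

*Autonomous unpublished manuscript*

We ask how many linear inequalities are needed to replace a multilinear function of $n$ 0–1 variables when new continuous variables, but no new integer variables, are allowed. We show that a function of any degree, with $S$ occurrences of variables and $B$-bit integer coefficients, can be linearized in polynomial time by $n+\sqrt{BS}$ inequalities, up to a factor polylogarithmic in $S$. For a single multilinear inequality with arbitrary real coefficients, $\sqrt{nS}+S^{2/3}$ inequalities suffice, up to such a factor. For fixed degree $d\ge4$ and $\log n\le B\le n$, the number needed in the worst case is of exact order $(Bn^d)^{1/3}$. In the same range of $B$, cubic functions need only $O(n\sqrt B)$. The systems have long coefficients, and no claim is made about the strength of their continuous relaxations.

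*Key words:* Nonlinear 0–1 Programming, Linearization, Compact Linear Equivalent, Covering Inequalities, Extended Formulation.

## 1. Introduction

A multilinear 0–1 program

$$\max\{f_0(x)\mid f_k(x)\le b_k,\ k=1,\dots,K,\ x\in\{0,1\}^n\} \tag{MLP}$$

is usually solved by passing to an equivalent linear problem. Our subject is how small that problem can be. Each function in (MLP) has the form

$$f(x)=a_0+\sum_{j=1}^m a_j\prod_{i\in Q_j}x_i, \tag{1}$$

with $m\ge1$ and nonempty sets $Q_j$. Its *degree* is $d=\max_j|Q_j|$ and its *length* is $S=\sum_j|Q_j|$. It has *$B$-bit coefficients* if all $a_j$ are integers with $|a_j|<2^B$.

Granot and Hammer [13] replace an inequality

$$f(x)\le b \tag{2}$$

by generalized covering inequalities, that is, covering inequalities in the variables $x_i$ and $\bar x_i=1-x_i$. Balas and Mazzola [2, 3] obtain more compact equivalents by extending the covers, and their experiments indicate that the benefit grows with the number of terms. Both approaches keep to the original variables, where exponentially many inequalities may be unavoidable (see Example 1).

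We therefore admit new continuous variables, and count all inequalities, including bounds on single variables. Glover and Woolsey [11] use one new variable per term and $O(n+m)$ inequalities. Glover [10] needs only $O(n)$ inequalities when $d=2$, and repeating his method gives $O(n^2)$ when $d=3$ (see [8]). If one first introduces all products of at most $\lceil d/2\rceil$ variables, as in the quadratizations of [1], his method gives $O(n^{\lceil d/2\rceil})$. Hrubeš and Talebanfard [14] describe an arbitrary set of 0–1 points by $O(2^{n/2})$ inequalities. Apart from logarithmic factors, these are the best general bounds known to us. For fixed degree and $m\le n^{\lceil d/2\rceil}$, none of them improves on one inequality per term.

We show that many unrelated terms can share the same inequalities. In Section 2 we recover the binary digits of certain integer-valued functions by means of continuous variables alone. In Section 3 we encode many functions as the residues of a single one. For fixed degree and $B$-bit coefficients this gives linearizations of size

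$$O\bigl(n+\sqrt{m(B+\log m)}\bigr).$$

Glover's linear bound thus holds in every fixed degree, for up to $n^2/\log n$ terms with polynomially bounded integer coefficients.

Section 4 contains the main result, Theorem 3. For $B$-bit coefficients and any degree, a linearization of size

$$\tilde O\bigl(n+\sqrt{BS}\bigr)$$

can be built in polynomial time. Here $\tilde O$ hides a fixed power of $\log S$. In Section 5 we treat inequalities (2) with arbitrary real coefficients and obtain the bound $\tilde O(\sqrt{nS}+S^{2/3})$.

Section 6 deals with dense functions having $B$-bit coefficients, $\log n\le B\le n$. For fixed $d\ge4$ the worst-case size is $\Theta((Bn^d)^{1/3})$, and for $d=3$ it is $O(n\sqrt B)$. For polynomially bounded integer coefficients and $d\ge3$, the true exponent of $n$ is therefore $d/3$ rather than $\lceil d/2\rceil$.

We now fix the terminology. Logarithms are to base 2. In bounds involving $S$ we assume that $S\ge2$ and that every variable occurs, so that $n,m\le S$.

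An *extended linear equivalent* of a set of constraints is a system of linear inequalities in $(x,y)$ which, for binary $x$, has a real solution $y$ if and only if $x$ satisfies the constraints. Let $X\subset\mathbb R^n$ be finite. A *linearization* of a map $F:X\to\mathbb R^k$ is a system in $(x,z,y)$ which, for $x\in X$, has a real solution $y$ if and only if $z=F(x)$. Unless stated otherwise, $X=\{0,1\}^n$.

The *size* of a system is its number of inequalities, an equation counting as two. After deleting dependent columns, the number of variables $y$ is at most the size. We say that $F$ can be *computed at cost* $r$ if it has a linearization of size at most $r$. An integer $g$ with $|g|<2^\beta$ is computed *in binary* if the binary digits of $g+2^\beta$ are computed.

The output of a linearization is forced by its input. Linearizations can therefore be composed, and their costs add. In particular, an output that always equals 0 or 1 may be used as a binary input without being declared integer. Our basic tool is the device of [10]: if $s\in\{0,1\}$ and $|u|\le M$, then

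$$-Ms\le v\le Ms,\qquad -M(1-s)\le v-u\le M(1-s) \tag{3}$$

holds if and only if $v=su$. Consequently, the outputs of a Boolean circuit with $r$ two-input gates can be computed at cost $O(r)$, and (1) can be computed at cost $O(S)$.

**Example 1.** Let $n=2k\ge4$ and $t=\lfloor k/2\rfloor$, and consider $\sum_{i=1}^k x_ix_{k+i}\le t-1$. We use an argument in the manner of Jeroslow [15]. For each $t$-subset $I$ of $\{1,\dots,k\}$, the point $(1_I,1_I)$ is infeasible. For $I\ne J$, the sum of the two corresponding points equals the sum of the feasible points $(1_I,1_J)$ and $(1_J,1_I)$. No valid inequality cuts off both, so at least $\binom kt$ inequalities are needed in the original variables.

The projection of a system of size $r$ is described by at most $2^r$ inequalities, since an extreme ray of the projection cone is determined by its support. Hence every extended linear equivalent has size $\Omega(n)$. □

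## 2. Binary expansions without integer variables

The digits of an integer $w$ cannot be linearized as functions of $w$ alone, because of convexity. They can if $w^2$ is supplied as well. The folding identity used below is a form of the sawtooth expansion of the square [22, 5]. Related reflection and shadow constructions appear in [7, 9]. The idea of storing data in long coefficients and reading it back digit by digit is familiar from neural networks [4].

**Lemma 1.** *Let $\ell\ge1$. On the set of pairs $(w,w^2)$, $w=0,\dots,2^\ell-1$, the binary digits of $w$ can be computed at cost $O(\ell)$.*

**Proof.** Put $v_\ell=2w+1-2^\ell$ and $v_0=0$. Both $v_\ell$ and $V=v_\ell^2$ are affine functions of the input. Introduce continuous variables $v_1,\dots,v_{\ell-1}$ and require

$$v_{h-1}+2^{h-1}\ge v_h,\qquad v_{h-1}+2^{h-1}\ge -v_h,\qquad h=1,\dots,\ell, \tag{4}$$

$$\sum_{h=1}^{\ell}\bigl(2^hv_{h-1}+4^{h-1}\bigr)=V. \tag{5}$$

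By telescoping, the left side of (5) minus the right side equals

$$\sum_{h=1}^{\ell}\bigl[(v_{h-1}+2^{h-1})^2-v_h^2\bigr].$$

Under (4) every bracket is nonnegative. Thus (4) and (5) hold if and only if

$$v_{h-1}=|v_h|-2^{h-1},\qquad h=1,\dots,\ell. \tag{6}$$

Starting from $v_\ell$, this recursion produces odd integers with $|v_h|<2^h$ for $h\ge1$, and hence ends with $v_0=0$. So the system has exactly one solution, and $|v_h|$ is available as the affine expression $v_{h-1}+2^{h-1}$.

Now add continuous variables $\sigma_h$ with

$$0\le\sigma_h\le1,\qquad \sigma_h\le |v_h|+v_h,\qquad 1-\sigma_h\le|v_h|-v_h.$$

Since $v_h$ is a nonzero integer, these conditions hold exactly when $\varepsilon_h=2\sigma_h-1$ is the sign of $v_h$. By (6), $v_h=\varepsilon_h(2^{h-1}+v_{h-1})$. Substituting repeatedly gives

$$w=\sum_{h=1}^\ell \frac{1+\varepsilon_\ell\varepsilon_{\ell-1}\cdots\varepsilon_h}{2}\,2^{h-1}.$$

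The fractions are the digits of $w$, and $O(\ell)$ gates obtain them from the $\sigma_h$. □

Next we describe functions whose square costs no more than the function itself. A *scheme* of depth $D\ge1$ has finitely many *nodes*. Each node $h$ carries a level in $\{1,\dots,D\}$ and a variable $x_{i(h)}$. These data form the *frame* of the scheme. Given integer coefficients $c_{hg}$ and $c_g$, set

$$u_0=1,\qquad u_h=x_{i(h)}\sum_g c_{hg}u_g,\qquad W=\sum_g c_gu_g. \tag{7}$$

The first sum runs over $g=0$ and the nodes of lower level than $h$. The second runs over $g=0$ and all nodes. We call $W=W(x)$ the *value* of the scheme.

Schemes are a variant of algebraic branching programs [17]. An integer affine form in $n$ variables is the value of a scheme with $n$ nodes and depth 1. If a scheme has $r$ nodes and coefficients of absolute value at most $C$, where $C\ge1$, then induction on the level shows that every sum in (7) has absolute value at most

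$$((r+1)C)^{D+1}. \tag{8}$$

**Lemma 2.** *If a scheme has $r$ nodes and $0\le W<2^\ell$ on $X\subseteq\{0,1\}^n$, then the digits of $W$ can be computed on $X$ at cost $O(r+\ell)$.*

**Proof.** Applying (3) at each node computes $W$ at cost $O(r+1)$. Take a second copy of (7), starting with $u_0=W$ instead of $u_0=1$. For fixed $x$ the recursion is linear and homogeneous in $u_0$, so the second copy ends with $W^2$. Each of its products still has a binary factor, so (3) applies again, with the square of (8) as the bound. Now use Lemma 1. □

**Lemma 3.** *Let $R_1,\dots,R_\Lambda$ be integer affine forms with values in $[0,2^\gamma)$ on $X\subseteq\{0,1\}^\ell$, and let $M_1,\dots,M_\Lambda$ be integers in $[1,2^\gamma]$. The digits of all residues $R_\lambda\bmod M_\lambda$ can be computed on $X$ at cost $O(\ell+\Lambda\gamma)$.*

**Proof.** Lemma 2, applied to $\sum_\lambda2^{(\lambda-1)\gamma}R_\lambda$, gives the digits of any $\Lambda$ such forms at cost $O(\ell+\Lambda\gamma)$. Use this observation, with $3\gamma$ in place of $\gamma$, for the forms $R'_\lambda=\lceil2^{2\gamma}/M_\lambda\rceil R_\lambda$. Since

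$$\frac{R_\lambda}{M_\lambda}\le\frac{R'_\lambda}{2^{2\gamma}}<\frac{R_\lambda}{M_\lambda}+2^{-\gamma}\le\frac{R_\lambda+1}{M_\lambda},$$

the leading $\gamma$ of the $3\gamma$ digits of $R'_\lambda$ represent $\lfloor R_\lambda/M_\lambda\rfloor$. The residues are now integer affine forms in $\ell+\Lambda\gamma$ binary variables, with values in $[0,2^\gamma)$ on the vectors that occur. A second use of the observation gives their digits. □

## 3. Sharing inequalities among terms

Schemes with a common frame can be evaluated together, each modulo its own number. The Chinese remainder theorem is used for parallel arithmetic in the same way in homomorphic encryption [19]. What matters here is that different moduli may connect the nodes differently, and so produce different terms.

**Example 2.** Let $u_1=x_1$, $u_2=x_2$, and

$$u_3=x_3(4u_1+9u_2),\qquad u_4=x_4(9u_1+4u_2),$$
$$u_5=x_5(4u_3+9u_4),\qquad u_6=x_6(9u_3+4u_4).$$

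Then $W=u_5+u_6$ is congruent to $x_1x_3x_5+x_2x_4x_6$ modulo 3, and to $x_1x_4x_5+x_2x_3x_6$ modulo 4. Both functions can be read from $W$, although they have no term in common. □

**Theorem 1.** *Let $g_1,\dots,g_\Lambda$ be the values of schemes with a common frame of $r$ nodes and depth $D$. Suppose that $|g_\lambda(x)|<2^\beta$ for all $\lambda$ and all binary $x$, where $\beta\ge\log(r+D+\Lambda)$ is an integer. Then all the $g_\lambda$ can be computed in binary at total cost $O(r+D\Lambda\beta)$.*

**Proof.** Add $2^\beta$ to the coefficient $c_0$ of each scheme, so that its value lies in $(0,2^{\beta+1})$. Let $M_\lambda$ be the least power of the $\lambda$th prime that is at least $2^{\beta+1}$. That prime is $O(\Lambda^2)$, so $\log M_\lambda=O(\beta)$. Put $M=\prod_\lambda M_\lambda$.

Define a new scheme on the same frame. Each of its coefficients is the integer in $[0,M)$ that agrees modulo $M_\lambda$ with the corresponding coefficient of scheme $\lambda$, for every $\lambda$. Its value satisfies

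$$W\equiv g_\lambda+2^\beta\pmod{M_\lambda},\qquad\lambda=1,\dots,\Lambda.$$

By (8), $0\le W<2^\ell$ for some $\ell=O(D\Lambda\beta)$. Lemma 2 gives its digits $w_0,\dots,w_{\ell-1}$ at cost $O(r+\ell)$. The forms

$$R_\lambda=\sum_{h=0}^{\ell-1}(2^h\bmod M_\lambda)\,w_h$$

satisfy $0\le R_\lambda<\ell M_\lambda\le2^{O(\beta)}$, and $R_\lambda\bmod M_\lambda=g_\lambda+2^\beta$. Lemma 3 completes the computation at cost $O(\ell+\Lambda\beta)$. □

To apply this to a long sum, we divide the summands into classes that fit on one small frame. Call a scheme *simple* if no two nodes on the same level carry the same variable. The following rules are immediate from (7).

(i) A product of values of simple schemes is the value of a simple scheme whose depth is the sum of their depths. One stacks the schemes and uses the value of each as the $u_0$ of the next.

(ii) An integer polynomial of degree $e\ge1$ in the value of a simple scheme of depth $D$ is the value of a simple scheme of depth $eD$. One stacks $e$ copies, which makes all the powers available.

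(iii) A sum of values of simple schemes of depth $D$ in disjoint sets of variables is the value of a simple scheme of depth $D$.

The next theorem includes binary variables $s_\tau$, which will serve in Section 5 to choose among several coefficient vectors. For an ordinary sum, take $T=1$ and $s_1=1$.

**Theorem 2.** *Let $G_j$, $j\in J$, be the values of simple schemes of depth at most $D$. Suppose that $G_j$ uses the variables indexed by $V_j\subseteq\{1,\dots,n\}$, and put $S=\sum_j|V_j|\ge1$. Let $a_{\tau j}$ and $\beta\ge\log(n+D+S+T)$ be integers such that $\sum_{\tau,j}|a_{\tau j}G_j(x)|<2^\beta$ for all binary $x$. Then*

$$g(x,s)=\sum_{\tau=1}^Ts_\tau\sum_{j\in J}a_{\tau j}G_j(x)$$

*can be computed in binary at cost*

$$O\bigl(T+D(n\log(n+S)+\beta+\sqrt{\beta S})\bigr).$$

*If $|V_j|\le d$ for all $j$, it can also be computed in binary at cost $O\bigl(T+D(n+\beta+d\sqrt{\beta S})\bigr)$.*

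**Proof.** Put $\Lambda=\lceil\sqrt{S/\beta}\,\rceil$, and let $\delta_i$ be the number of sets $V_j$ containing $i$. We assign the sets one at a time to $\Lambda$ classes, in such a way that no class receives more than $c_i$ sets containing $i$.

For the first bound, let $n_{i\lambda}$ be the number of sets containing $i$ assigned so far to class $\lambda$, and let $n_i=\sum_\lambda n_{i\lambda}$. We use the standard exponential potential

$$\Phi=\sum_{i,\lambda}2^{n_{i\lambda}}(1+1/\Lambda)^{-n_i},$$

which initially equals $n\Lambda$. Its average over the $\Lambda$ possible assignments of the next set equals its present value, so we can always avoid increasing it. At the end, $n_{i\lambda}\le\log(n\Lambda)+2\delta_i/\Lambda$. We may thus choose the $c_i$ with

$$\sum_ic_i\le n\log(n\Lambda)+2S/\Lambda.$$

For the second bound, take $c_i=\lceil d\delta_i/\Lambda\rceil$. When $V_j$ is to be assigned, each $i\in V_j$ rules out at most $(\delta_i-1)/c_i<\Lambda/d$ classes, so some class remains. In this case $\sum_ic_i\le n+dS/\Lambda$.

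Form a frame with $c_i$ nodes carrying $x_i$ on each of the levels $1,\dots,D$, and one node for each $s_\tau$ on level $D+1$. Because they are simple, the schemes of any one class fit on disjoint sets of nodes. Unused nodes receive zero coefficients. Hence the part of $g$ belonging to each class is the value of a scheme on this frame.

Theorem 1, with $\beta$ multiplied by a suitable constant, computes these parts in binary at cost $O(T+D\sum_ic_i+D\Lambda\beta)$. Their sum is an affine form in $O(\Lambda\beta)$ digits, and Lemma 2 computes it in binary at cost $O(\Lambda\beta)$. Finally, $S/\Lambda\le\sqrt{\beta S}$ and $\Lambda\beta\le\beta+\sqrt{\beta S}$. □

**Corollary 2.1.** *For fixed $d$, a function (1) of degree at most $d$ with $B$-bit coefficients has a linearization of size $O\bigl(n+\sqrt{m(B+\log m)}\bigr)$.*

**Proof.** Each product of variables is the value of a simple scheme of depth at most $d$, and $S\le dm$. If $B+\log m\le m$, apply the second bound of Theorem 2 with $\beta=O(B+\log m)$. Otherwise the linearization of size $O(S)$ is small enough. □

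For $B=O(\log n)$ and $m=O(n^2/\log n)$ the size is $O(n)$. By Example 1, this order cannot be improved.

## 4. Terms of arbitrary degree

Applied directly to the terms of (1), Theorem 2 loses a factor $d$, which may be as large as $n$. We now remove this loss.

**Theorem 3.** *A function (1) of length $S$ with $B$-bit coefficients has a linearization of size $\tilde O(n+\sqrt{BS})$, which can be constructed in polynomial time.*

The plan is to replace each long product by a few divisibility tests of low degree. Randomly chosen tests would work for most $x$, as in polynomial identity testing [18]. To be correct for every $x$, the linear system itself will choose the tests, as functions of $x$, by the method of conditional expectations.

Put $\nu=\lceil\log S\rceil$ and $\kappa=\nu+1$, and choose a prime $q$ with $2\nu\le q\le4\nu$. Then $q^\kappa>S+1$. We use a modulus-amplifying polynomial of the kind employed in [20, 6],

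$$\theta(v)=\bigl(1-(1-v^{q-1})^\kappa\bigr)^\kappa .$$

If $q\mid v$, the expression inside the outer parentheses is divisible by $q$. If $q\nmid v$, it is congruent to 1 modulo $q^\kappa$ by Fermat's theorem. Thus

$$\theta(v)\equiv[\,q\nmid v\,]\pmod{q^\kappa}, \tag{9}$$

where the bracket is 1 if its condition holds and 0 otherwise. The degree of $\theta$ is $\tilde O(1)$, and $|\theta(v)|\le2^{\tilde O(1)}$ for $0\le v\le2qS$.

Number the variables $0,\dots,n-1$ and write $i=\sum_{h=1}^\nu i_h2^{h-1}$ with $i_h\in\{0,1\}$. A *block of order $h$* consists of $2^h$ consecutive integers in $[0,2^\nu)$, starting at a multiple of $2^h$. For $\rho\in\{0,\dots,q-1\}^\nu$ and a block $C$ of order $h$, define

$$w_i^h(\rho)=\Bigl(\bar x_i\prod_{g\le h,\ i_g=1}\rho_g\Bigr)\bmod q,$$

$$\varphi_{jC}(\rho)=\sum_{i\in Q_j\cap C}w_i^h(\rho),\qquad z_{jC}=\sum_{i\in Q_j\cap C}\bar x_i .$$

For the single block of order $\nu$ we write $\varphi_j$ and $z_j$. The $j$th product in (1) equals 1 exactly when $z_j=0$. We say that $\rho$ *exposes* $j$ if $q\nmid\varphi_j(\rho)$. An index with $z_j=0$ is never exposed.

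**Lemma 4.** *At cost $\tilde O(n+\sqrt S)$ one can compute from $x$ the digits of vectors $\rho^1,\dots,\rho^\kappa$ such that every $j$ with $z_j>0$ is exposed by one of them.*

**Proof.** Suppose that $\rho^1,\dots,\rho^{t-1}$ have been chosen, and let $U$ be the set of indices that none of them exposes. For $h=0,\dots,\nu$, put

$$\Psi_h=\sum_{j\in U}\ \sum_{C\text{ of order }h}z_{jC}\,[\,q\nmid\varphi_{jC}(\rho)\,].$$

This depends on $\rho$ only through $\rho_1,\dots,\rho_h$, and $\Psi_0=\sum_{j\in U}z_j$.

If a block $C$ of order $h\ge1$ has lower half $C'$ and upper half $C''$, then

$$z_{jC}=z_{jC'}+z_{jC''},\qquad \varphi_{jC}\equiv\varphi_{jC'}+\rho_h\varphi_{jC''}\pmod q.$$

Unless $q$ divides both $\varphi_{jC'}$ and $\varphi_{jC''}$, it divides $\varphi_{jC}$ for at most one value of $\rho_h$. The average of $\Psi_h$ over $\rho_h$ is therefore at least $(1-1/q)\Psi_{h-1}$.

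For $h=1,\dots,\nu$ in turn, let $\rho_h$ be the smallest value that maximizes $\Psi_h$, and call the resulting vector $\rho^t$. Then

$$\Psi_\nu\ge(1-1/q)^\nu\Psi_0\ge\Psi_0/2 .$$

Since $\Psi_\nu$ is the sum of $z_j$ over the newly exposed indices, $\sum_{j\in U}z_j$ is at least halved. This sum is initially at most $S<2^\kappa$, so it is zero after $\kappa$ rounds.

It remains to compute the $\kappa\nu q=\tilde O(1)$ values of $\Psi_h$ that the procedure compares. We have $0\le\Psi_h\le S$. By (9), $\Psi_h$ is therefore the residue modulo $q^\kappa$ of $\sum_jG_j$, where

$$G_j=\prod_{p<t}\bigl(1-\theta(\varphi_j(\rho^p))\bigr)\cdot\sum_{C\text{ of order }h}z_{jC}\,\theta(\varphi_{jC}(\rho)).$$

Regard $\bar x_i$, the digits of $w_i^\nu(\rho^p)$ for $p<t$, and the digits of $w_i^h(\rho)$ as separate binary variables. There are $\tilde O(1)$ of them for each $i$. A circuit with $\tilde O(n)$ gates obtains them all from $x$, the earlier choices and the trial value of $\rho_h$.

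The quantities $z_{jC}$, $\varphi_{jC}$ and $\varphi_j$ are linear forms in these variables, and different blocks use disjoint variables. By rules (i)–(iii), $G_j$ is the value of a simple scheme of depth $\tilde O(1)$ in $\tilde O(|Q_j|)$ variables. Moreover, $|G_j|\le2^{\tilde O(1)}$ for all binary values of the variables.

Theorem 2 thus computes $\sum_jG_j$ in binary at cost $\tilde O(n+\sqrt S)$. The reductions modulo $q^\kappa$ and the comparisons take $\tilde O(1)$ further gates. □

**Lemma 5.** *Let $F_1,\dots,F_T$, with $T\le S$, be functions (1) having the same sets $Q_j$ and $B$-bit coefficients. From $x$ and the digits of $\tau$, the value $F_\tau(x)$ can be computed in binary at cost $\tilde O(n+T+B+\sqrt{BS})$.*

**Proof.** Apply Lemma 4. Put $G_0=1$ and

$$G_j=\prod_{p=1}^\kappa\bigl(1-\theta(\varphi_j(\rho^p))\bigr)^2,\qquad j=1,\dots,m.$$

Then $G_j\ge0$, and (9) gives $G_j\equiv\prod_{i\in Q_j}x_i\pmod{q^\kappa}$, where $Q_0=\emptyset$. As in the preceding proof, the $G_j$ are values of simple schemes of depth $\tilde O(1)$, each in $\tilde O(|Q_j|)$ of the digits of the $w_i^\nu(\rho^p)$. Also $\sum_jG_j<2^\gamma$ for some $\gamma=\tilde O(1)$.

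Write the $j$th coefficient of $F_\tau$ as $\sum_{t=0}^{B-1}2^t(\alpha_{\tau,j,t}-\alpha_{\tau,j,B+t})$, with all $\alpha$ in $\{0,1\}$. Convert $\tau$ into the unit vector $s\in\{0,1\}^T$ by $\tilde O(T)$ gates. Apply Theorem 2 with

$$a_{\tau j}=\sum_{t=0}^{2B-1}2^{\gamma t}\alpha_{\tau,j,t},\qquad\beta=\tilde O(B).$$

Within the stated cost this computes a number whose $t$th group of $\gamma$ digits represents $\sum_j\alpha_{\tau,j,t}G_j$. Reduce all these groups modulo $q^\kappa$, using $\tilde O(B)$ gates. Since $m+1<q^\kappa$, the results are exactly the counts

$$n_t=\sum_{j=0}^m\alpha_{\tau,j,t}\prod_{i\in Q_j}x_i .$$

Finally, $F_\tau(x)=\sum_{t<B}2^t(n_t-n_{B+t})$ is an affine form in $\tilde O(B)$ binary variables, and its absolute value is below $(m+1)2^B$. Lemma 2 computes it in binary at cost $\tilde O(B)$. □

**Proof of Theorem 3.** If $B>S$, use the linearization of size $O(S)$. Otherwise $B\le\sqrt{BS}$, and Lemma 5 with $T=1$ gives the bound.

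The construction uses explicit circuits, small primes, the assignment rule in Theorem 2, the Chinese remainder theorem and the bounds (8). All the numbers have polynomially many digits, and each step takes polynomial time. □

**Corollary 3.1.** *If the functions in (MLP) have $B$-bit coefficients and total length $S$, then (MLP) is equivalent to a mixed linear program with the same $n$ binary variables, no other integer variables, and $\tilde O\bigl(n+\sqrt{(K+1)BS}\bigr)$ inequalities.*

**Proof.** If $(K+1)B>S$, use the linearizations of total size $O(S)$. Otherwise put $B'=B+\lceil\log(S+1)\rceil+1$ and apply Lemma 5 to

$$\sum_{k=0}^K2^{kB'}\bigl(f_k+2^{B'-1}\bigr),$$

which has $(K+1)B'$-bit coefficients. Each $f_k$ is an affine function of the $k$th group of $B'$ digits. The objective and the $K$ constraints thus become linear. □

**Corollary 3.2.** *Any system of generalized covering inequalities with $S$ nonzero coefficients has an extended linear equivalent of size $\tilde O(n+\sqrt S)$.*

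**Proof.** The number of violated inequalities is a sum of products of the $x_i$ and $\bar x_i$, of length $S$ and with unit coefficients. Apply Theorem 3, treating these literals as separate variables, and require the sum to vanish. □

## 5. Arbitrary real coefficients

Theorem 3 gives no saving when the coefficients are very long. For an inequality, however, only a sign is needed, and the dependence on $B$ can be removed.

We use the classical fact [16] that every real linear inequality in $m$ binary variables has the same 0–1 solutions as one whose coefficients and right hand side are integers of $O(m\log(m+1))$ bits. Apply it to (2), with the products regarded as variables. Then (2) becomes $F(x)\le0$, where $F$ has the same sets $Q_j$ and $E$-bit coefficients, $E=O(m\log(m+1))$. The idea of truncating such coefficients and testing the truncations modulo a prime is due to Goldmann, Håstad and Razborov [12].

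**Theorem 4.** *Every inequality (2) of length $S$ with real coefficients has an extended linear equivalent of size $\tilde O(\sqrt{nS}+S^{2/3})$.*

**Proof.** Put $\mu=m+1$, $k=\lceil E/S^{2/3}\rceil$ and $T=\lceil E/k\rceil$. Then $k=\tilde O(S^{1/3})$ and $T\le\lceil S^{2/3}\rceil\le S$. For $\tau=0,\dots,T$, obtain $F_\tau$ from $F$ by dividing each coefficient by $2^{k\tau}$ and rounding toward zero. Thus $F_0=F$, $F_T=0$, and

$$|F_\tau(x)-2^{-k\tau}F(x)|<\mu. \tag{10}$$

For given $x$, call $\tau$ *small* if $|F_\tau(x)|<\mu$. Two facts follow from (10).

(a) If $\tau$ is not small, then $F_\tau(x)$ and $F(x)$ have the same sign.

(b) If $\tau\ge1$ is small, then $|F(x)|<2\mu2^{k\tau}$, and hence $|F_{\tau-1}(x)|<3\mu2^k$.

Consider all nonzero integers $F_\tau(x)-c$, where $x$ is binary, $0\le\tau<T$, and $c$ is an integer with $|c|<\mu$. There are at most $2^{n+1}\mu T$ of them, and each has at most $E+1+\log\mu$ prime divisors. At most $2^nS^{O(1)}$ primes therefore divide any of them. By Chebyshev's estimate there are $\Omega(2^B/B)$ primes below $2^B$. So for some $B=n+k+O(\log S)$ there is a prime $P$ that divides none of these integers and satisfies

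$$6\mu2^k<P<2^B .$$

Let $R_\tau$ be the residue of $F_\tau(x)$ modulo $P$ in the interval $(-P/2,P/2)$. By the choice of $P$, the index $\tau$ is small if and only if $|R_\tau|<\mu$.

Reduce the coefficients of $F_0,\dots,F_{T-1}$ modulo $P$ and apply Lemma 5. Follow it by Lemma 3 with the single modulus $P$, and by $O(B)$ gates that center the residue. This computes $R_\tau$ from $x$ and the digits of $\tau$ at cost

$$\tilde O(n+T+B+\sqrt{BS})=\tilde O(\sqrt{nS}+S^{2/3}).$$

If 0 is small, then $F(x)=R_0$. Otherwise, since $T$ is small, bisection finds an index $\tau$ that is small while $\tau-1$ is not. By (b), $R_{\tau-1}=F_{\tau-1}(x)$, and by (a) this number has the sign of $F(x)$.

Thus $O(\log S)$ copies of the system for $R_\tau$, joined by circuits with $\tilde O(B)$ gates, compute the bit $[F(x)>0]$. Require this bit to be zero. □

The prime $P$ was obtained by counting, so Theorem 4 is an existence statement. It also yields a bound for arbitrary systems, which saves a power of $S$ once $S$ exceeds a sufficiently large power of $n$. We have not tried to optimize its exponent.

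**Corollary 4.1.** *Every system of multilinear inequalities with real coefficients and total length $S$ has an extended linear equivalent of size $\tilde O(\sqrt n\,S^{19/20})$.*

**Proof.** Put $L=S^{3/20}$. By Theorem 4, an inequality of length $s>L$ costs $\tilde O(\sqrt n\,sL^{-1/3})$. These costs add up to $\tilde O(\sqrt n\,S^{19/20})$.

The violation of an inequality of length at most $L$ can be written as $F(x)\ge0$, where $F$ has $E$-bit coefficients and $E=\tilde O(L)$. Write $F=\sum_{t<E}2^tH_t$, where each $H_t$ has coefficients in $\{0,\pm1\}$. The recursion

$$c_0=0,\qquad c_{t+1}=\lfloor(c_t+H_t(x))/2\rfloor$$

has $|c_t|\le L+1$ and ends with $c_E=\lfloor F(x)/2^E\rfloor$. Violation is therefore decided by a decision diagram that reads the terms $E$ times, remembering its position and a counter with $O(L)$ values. This diagram has $\tilde O(L^3)$ nodes.

Order the nodes topologically. Let $p_h$ indicate that node $h$ is reached, and put $u_h=x_{i(h)}p_h$, where $x_{i(h)}$ is the variable tested there. The two arcs leaving $h$ are traversed with indicators $u_h$ and $p_h-u_h$. By induction, each $p_h$ is an integer combination of 1 and earlier $u_g$.

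The indicator of violation is thus the value of a scheme with one node per level, which is simple and has depth $\tilde O(L^3)$. Theorem 2 computes the sum of these indicators at cost $\tilde O(L^3(n+\sqrt S))$. Since $n\le S$, this is within the stated bound. Require the sum to be zero. □

## 6. Dense functions

So far the products of variables have used only a few of the coefficients $c_{hg}$ in (7). A dense function can use a whole matrix of them, and the square root then becomes a cube root.

Let $\operatorname{lin}(n,d,B)$ be the least $r$ such that every inequality (2) in at most $n$ variables, of degree at most $d$ and with $B$-bit coefficients, has an extended linear equivalent of size at most $r$.

**Theorem 5.** *Let $d$ be fixed and $\log n\le B\le n$. As $n\to\infty$,*

$$\operatorname{lin}(n,d,B)=\Theta\bigl((Bn^d)^{1/3}\bigr)\qquad\text{if }d\ge4,$$

*while $\operatorname{lin}(n,3,B)$ is $\Omega(nB^{1/3})$ and $O(nB^{1/2})$. The upper bounds also hold for linearizations of the function $f$, and these can be constructed in polynomial time.*

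The lower bound comes from counting sign patterns, as in [14]. We use Warren's theorem [21] in the form given in [14, Theorem 10]: for $N\ge p$, a list of $N$ polynomials of degree at most $r$ in $p$ real variables takes at most $(8erN/p)^p$ sign patterns in $\{-,0,+\}^N$.

**Lemma 6.** *For $r\ge n$, at most $2^{O(r^3)}$ subsets of $\{0,1\}^n$ have an extended linear equivalent of size at most $r$.*

**Proof.** After deleting dependent columns and padding with zeros, write the system as $Ax+Cy\le b$, where $C$ is an $r\times r$ matrix. By Farkas' lemma, a point $x$ is excluded if and only if some extreme ray $\pi$ of $\{\pi\ge0\mid\pi C=0\}$ has $\pi(b-Ax)<0$.

The support $I$ of such a ray is a minimal dependent set of rows of $C$. For a minimal dependent set $I$, choose a set $J$ of $|I|-1$ columns such that $C_{IJ}$ has rank $|I|-1$. The dependence among the rows is then proportional to the vector of cofactors of the last column in

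$$[\,C_{IJ},\ (b-Ax)_I\,].$$

The signs of the minors of $C$ therefore identify the supports of the extreme rays. Together with the sign of the determinant of the displayed matrix, they also give the sign of $\pi(b-Ax)$.

It follows that the set of feasible binary points is determined by the signs of all minors of the matrices $[C,\ b-Ax]$, $x\in\{0,1\}^n$. These are at most $2^{3r+1}$ polynomials of degree at most $r$ in the at most $3r^2$ entries of $A$, $C$ and $b$. Warren's theorem gives the result. □

**Proof of Theorem 5.** For the lower bounds, take $n'=\lceil n/2\rceil$ variables $x_i$ and $B'=\min\{B,\lfloor n/2\rfloor\}$ further variables $x'_t$. Consider the inequalities

$$\sum_{Q\subseteq\{1,\dots,n'\},\ |Q|=d}a_Q\prod_{i\in Q}x_i-\sum_{t=0}^{B'-1}2^tx'_t\le0,\qquad a_Q\in\{0,\dots,2^{B'}-1\}.$$

At $x=1_Q$, the least feasible value of $\sum_t2^tx'_t$ is $a_Q$. Different coefficients therefore give different solution sets, and there are $2^{\Omega(Bn^d)}$ of them. By Lemma 6,

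$$\max\{n,\operatorname{lin}(n,d,B)\}=\Omega\bigl((Bn^d)^{1/3}\bigr).$$

Since $d\ge3$ and $B\ge\log n$, the right side grows faster than $n$. This proves the lower bounds.

For the upper bounds, index the variables by $\mathbb Z_n$. For a tuple $\alpha$ of indices, let $x^\alpha$ be the product of the corresponding variables. Put $k=\lfloor d/2\rfloor$ and $k'=d-k$. By repeating an index in the shorter terms, we can write

$$f(x)=a_0+\sum_{\alpha\in\mathbb Z_n^k}\ \sum_{\alpha'\in\mathbb Z_n^{k'}}a_{\alpha\alpha'}\,x^\alpha x^{\alpha'}$$

for binary $x$.

The group $\mathbb Z_n^k$ splits into $n^{k-1}$ cosets of the subgroup generated by $(1,\dots,1)$. Within a coset, every index occurs exactly once in each position. For an integer $c\ge1$, collect the cosets into $\lceil n^{k-1}/c\rceil$ *bundles* of at most $c$ cosets each. Do the same for $\mathbb Z_n^{k'}$. Then $f-a_0$ is the sum of

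$$\Lambda=\lceil n^{k-1}/c\rceil\,\lceil n^{k'-1}/c\rceil$$

functions, one for each pair of bundles $\mathcal A,\mathcal A'$, namely

$$g_{\mathcal A\mathcal A'}=\sum_{\alpha'\in\mathcal A'}x^{\alpha'}\sum_{\alpha\in\mathcal A}a_{\alpha\alpha'}x^\alpha .$$

All these functions fit on the frame with $d$ levels and $c$ nodes for each variable on each level. Each $\alpha\in\mathcal A$ receives a chain of nodes on levels $1,\dots,k$, which forms $x^\alpha$. Each $\alpha'\in\mathcal A'$ receives a chain on levels $k+1,\dots,d$, which multiplies its inner sum by the variables of $\alpha'$ one at a time. No variable is needed more than $c$ times on a level.

Theorem 1 applies with $r=dcn$ and $\beta=B+O(\log n)=O(B)$. After adding the results by one equation, we obtain a linearization of $f$ of size $O(cn+\Lambda B)$.

If $d\ge4$, take $c=\lceil(Bn^{d-3})^{1/3}\rceil$. Since $B\le n$ and $d\le3k-1$, we have $c\le n^{k-1}$. Hence $\Lambda\le4n^{d-2}/c^2$, and both $cn$ and $\Lambda B$ are $O((Bn^d)^{1/3})$.

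If $d=3$, take $c=\lceil\sqrt B\,\rceil$. Then $\Lambda\le2n/c$, and both quantities are $O(n\sqrt B)$. In either case the construction takes polynomial time, as in Theorem 3. □

Long coefficients cannot be avoided in Theorem 5. For $r\ge n$, systems of size $r$ with $\ell$-bit integer coefficients describe only $2^{O(r^2\ell)}$ sets. At the optimal size $r=\Theta((Bn^d)^{1/3})$, some inequalities therefore require $\ell=\Omega(r)$. This is the order of length that our construction produces. The systems given here are thus not proposed for floating-point computation, and we have not tested them numerically.

For fixed $d\ge4$ and $\log n\le B\le n$, the worst-case size is now determined up to a constant factor. In terms of the length alone a gap remains. For polynomially bounded integer coefficients, Theorem 3 gives $\tilde O(n+S^{1/2})$, and Theorem 5 shows that the exponent $1/2$ cannot be lowered below $1/3$. We do not know its best value.
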